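# Heavier Tails Need More Batches for Instance-Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Shu, Zhuo and Wang showed that a heavy-tailed bandit can be played within a factor $\Lambda$ of its gap-dependent regret bound in about $s=\log T/\log\Lambda$ batches. Their grid is fixed in advance and ignores the tail parameter $\varepsilon$. That bound is a worst case over all laws with the given gaps. We determine the cost of replacing it by the Lai–Robbins constant of the instance. For $K$ arms with nonnegative losses, $(1+\frac{K-1}{1+\varepsilon}+o(1))s$ adaptive batches are necessary and sufficient. On a fixed grid, two arms already take $(\frac1{2(1+\varepsilon)}+o(1))s^2$ batches. The factor $K$, the quadratic cost of fixed grids and a dependence on $\varepsilon$ all persist in the unrestricted moment class of Guo et al.

## 1 Introduction

A clinical trial revises its allocation only at a few interim analyses, and its outcomes may include rare, severe events. Guo, Shu, Zhuo and Wang [1] model this as a batched bandit whose arms have bounded centered moments of order $1+\varepsilon$. With $M$ batches on the grid $t_m=T^{m/M}$ and a fixed number of arms, their algorithm has regret $\widetilde O(T^{1/M}\sum_i\Delta_i^{-1/\varepsilon})$, where the $\Delta_i$ are the nonzero gaps. They show that adaptive grids cannot improve the exponent $1/M$. They conclude that tail heaviness has no effect on the number of batches in the instance-dependent setting.

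The quantity $\sum_i\Delta_i^{-1/\varepsilon}$ sees only the gaps. The best coefficient of $\log T$ in the regret on a given instance is its Lai–Robbins constant $\mathcal C(\boldsymbol\nu)$, which can stay bounded as the gaps vanish. We ask how far the guarantee of [1] can be improved towards this constant.

Table 1 gives the answer for the moment class $\mathcal L$ of [1] and for the class $\mathcal L_+$ of nonnegative heavy-tailed losses.

**Table 1.** Batches needed for regret at most $\Lambda$ times the benchmark on every instance, up to factors $1+o(1)$. Here $s=\log T/\log\Lambda$, $K$ is fixed, and $\log\log T\ll\log\Lambda\ll\log T$.

| Class | Benchmark | Adaptive grid | Static grid, $K=2$ |
|---|---|---|---|
| $\mathcal L$, from [1] | $\sum_i\Delta_i^{-1/\varepsilon}$ | $s$ | $s$ |
| $\mathcal L_+$ | $\mathcal C(\boldsymbol\nu)$ | $(1+\frac{K-1}{1+\varepsilon})s$ | $\frac{s^2}{2(1+\varepsilon)}$ |
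| $\mathcal L$, $\varepsilon=1$ | $\mathcal C(\boldsymbol\nu)$ | $\frac{K+1}2s$ | $\frac{s^2}4$ |
| $\mathcal L$, $\varepsilon<1$ | $\mathcal C(\boldsymbol\nu)$ | between $\frac{K+1}2s$ and $Ks$; at least $\frac{2+2\varepsilon}{1+3\varepsilon}s$ if $K=2$ | between $\frac{s^2}4$ and $\frac{s^2}2$ |

Our contributions are the following.

- **Heavier tails need more batches.** In $\mathcal L_+$ the exact leading constant increases as $\varepsilon$ decreases. In $\mathcal L$ with two arms, it equals $3/2$ at $\varepsilon=1$ and tends to $2$ as $\varepsilon\to0$.
- **The number of batches is linear in $K$.** In $\mathcal L_+$ this remains true for polynomially many arms and a unique optimum.
- **Static grids cost quadratically more.** Any static grid with $O(\log T)$ points loses a factor $\exp(\Omega(\sqrt{\log T}))$, even with two arms.

### 1.1 Related works

Perchet et al. [2] introduced the competitive ratio for batched bandits. Gao et al. [3] and Esfandiari et al. [4] treated many arms, and [1] treated heavy tails. All four use benchmarks determined by the gaps, for which $O(\log T)$ batches suffice for every $K$. Jin et al. [5] attain the Gaussian Lai–Robbins constant with few expected batches in the limit $T\to\infty$ on a fixed instance. Our criterion, like that of [1–3], is uniform over instances at the given horizon.

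The constant $\mathcal C$ is due to Lai and Robbins [6] and Burnetas and Katehakis [7]. Honda and Takemura [8] studied it for semi-bounded rewards. The closest algorithm to ours is that of Agrawal, Juneja and Koolen [9]. It attains $\mathcal C$ asymptotically under a raw moment bound. To save computation, a variant plays one arm at a time in geometrically growing batches, which amounts to $O(K\log T)$ batches. Our lower bounds show that a factor $K$ is unavoidable for uniform guarantees in the classes considered here.

We take the dual form of the index and the mixture argument for its validity from [8, 9]. Rare-atom alternatives go back to Bubeck et al. [10], and the change of measure at the start of a batch follows [3]. The new ingredients are the constructions that force arms to be explored in turn, and an averaged index with a potential that matches their constant.

### 1.2 Organization

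Section 2 fixes the model. Sections 3–5 give the algorithms, their guarantees and their analysis. Section 6 states the lower bounds, and Section 7 proves them. Auxiliary lemmas are proved in the Appendix.

## 2 Preliminaries

We work with losses. Fix $\varepsilon\in(0,1]$ and $v\ge8$. Put $\alpha=1+\varepsilon$ and $p=\alpha/\varepsilon$, so that $1/\alpha+1/p=1$. Positive constants $c,C$ depend only on $\varepsilon$ and $v$. Writing $\mu(\nu)$ for the mean of a law $\nu$, define

$$\mathcal L=\{\nu\text{ on }\mathbb R:\ \mathbb E|Z-\mu(\nu)|^\alpha\le v\},\qquad \mathcal L_+=\{\nu\text{ on }[0,\infty):\ \mathbb EZ^\alpha\le v\}.$$

The learner knows the class. An *instance* $\boldsymbol\nu$ consists of $K$ laws from the class with means $\mu_i\in[1,2]$. We assume $2\le K\le T$ and $T\ge3$. Let $\mu_\star=\min_i\mu_i$ and $\Delta_i=\mu_i-\mu_\star$. The regret is $R_T=\sum_i\Delta_i\mathbb EN_i(T)$, where $N_i(T)$ counts the pulls of arm $i$.

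A policy splits the horizon into at most $M$ batches. It plans each batch from earlier observations and its own randomness. The grid is *static* if the batch lengths are fixed numbers, and *adaptive* if they may depend on the past.

### 2.1 The benchmark

With $Q$ ranging over the class, set

$$\kappa_\nu(u)=\inf\{\mathrm{KL}(\nu\|Q):\mu(Q)\le u\},\qquad \mathcal C(\boldsymbol\nu)=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\kappa_{\nu_i}(\mu_\star)}.$$

The function $\kappa_\nu$ is nonincreasing. A policy is **$\Lambda$-competitive** if $R_T\le\Lambda\,\mathcal C(\boldsymbol\nu)$ on every instance.

**Lemma 1.** *If $\nu,Q$ belong to the class, then $\mathrm{KL}(\nu\|Q)\ge c\min\{1,|\mu(\nu)-\mu(Q)|\}^p$.*

Consequently $\mathcal C(\boldsymbol\nu)\le C\sum_{\Delta_i>0}\Delta_i^{-1/\varepsilon}$, so our benchmark refines that of [1].

We use the standard variational inequality

$$\mathrm{KL}(\nu\|Q)\ge\mathbb E_\nu\log e\qquad\text{whenever } e\ge0\text{ and }\mathbb E_Qe\le1.\tag{2.1}$$

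We also use the Hellinger metric, given in terms of densities by $\mathrm{hel}^2=\int(\sqrt f-\sqrt g)^2$. It satisfies $\mathrm{TV}^2\le\mathrm{hel}^2\le\mathrm{KL}\le\chi^2$, and $\mathrm{hel}^2$ is subadditive over products.

### 2.2 The dual form

For $u\in J=[1/2,2]$ define

$$e_{u,\theta}(x)=\begin{cases}1+\theta(x/u-1)&\text{for }\mathcal L_+,\\ 1+\theta_1(x-u)+\theta_2(|x-u|^\alpha-v)&\text{for }\mathcal L.\end{cases}$$

For $\mathcal L_+$ the parameter set is $\Theta=[0,1]$. For $\mathcal L$ it consists of those $\theta\in\mathbb R\times[0,\infty)$ that make $e_{u,\theta}$ nonnegative on $\mathbb R$. In both cases $\Theta$ is a compact convex body that contains $0$ and does not depend on $u$. Every law of the class with mean $u$ has $\mathbb Ee_{u,\theta}\le1$. Put $D_\nu(u)=\sup_\theta\mathbb E_\nu\log e_{u,\theta}$.

**Lemma 2** (after [8, 9]). *Let $\nu$ be in the class with mean in $[1,2]$, and let $u\in J$. The supremum is attained at some $e^*$ with $\mathbb E_\nu[1/e^*]\le1$ and $\mathbb E_\nu e^*\le C$. Some $Q$ in the class has $\mu(Q)\le u$ and $\mathrm{KL}(\nu\|Q)\le D_\nu(u)\le C$. For $\mathcal L$ one can take $\mu(Q)=u$.*

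## 3 The Algorithms

*Case A* means the class $\mathcal L_+$, or the class $\mathcal L$ with $\varepsilon=1$. *Case B* means $\mathcal L$ with $\varepsilon<1$. Set

$$H=1+\frac{K-1}{1+\varepsilon}\ \text{ in Case A},\qquad H=K\ \text{ in Case B}.$$

### 3.1 The index

For an arm with samples $Z_1,Z_2,\dots$, let

$$W_n(u)=\max_{\theta\in\Theta}\prod_{j\le n}e_{u,\theta}(Z_j),\qquad \ell(n)=\min\{u\in J:W_n(u)\le T^5\}.$$

Here $\ell(0)=1/2$, and $\ell(n)=2$ if the set is empty. With $\bar\ell(n)=\max_{k\le n}\ell(k)$, the index is

$$I(n)=\frac1n\sum_{k=0}^{n-1}\bar\ell(k)\ \text{ in Case A},\qquad I(n)=\bar\ell(n-1)\ \text{ in Case B}.$$

It is nondecreasing, and $I(1)=1/2$. Averaging prevents the index from approaching the mean faster than $1/n$, which is what yields the sharp constant.

### 3.2 The communication pattern

Fix an integer $\gamma$ with $\max\{2,\log T\}\le\gamma\le T$. Start with $U=1/2$, $S=1$ and $n_i=1$ for every arm.

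> **Round with cap $X$.**
> 1. Pull each arm until it has $N_i=\min\{2\gamma n_i,X\}$ recorded samples.
> 2. Set $U=\min_iI_i(N_i)$.
> 3. Set $n_i=\max\{n\le N_i:I_i(n)\le U\}$ and $S=\max_in_i$.

Our caps never decrease. By induction, neither do $N_i$, $U$, $n_i$ and $S$. Both policies below stop at time $T$, and $C_1$ is the constant of Lemma 4.

**Adaptive policy.** Each batch is one round with $X=\infty$. Batch number $\lfloor H\log_\gamma T+C_1K\rfloor+1$, if reached, is padded with arm 1 up to time $T$.

**Static policy.** Epoch $h=0,1,\dots$ consists of $B_h=\lceil(H-1)h+(C_1+2)K\rceil$ batches, each of length $K\gamma^{h+1}$. Each batch runs one round with cap $\gamma^{h+1}$. Its remaining pulls go to an arm with $n_i=S$ at the start of the batch. These filler pulls are not recorded.

## 4 Performance Guarantees

Write $s_x=\log T/\log x$.

**Theorem 1.** *The adaptive policy is $C\gamma\log^3T$-competitive and uses at most $Hs_\gamma+CK$ batches. The static policy is $CK^2\gamma\log^4T$-competitive and uses at most $\frac{H-1}2s_\gamma^2+CKs_\gamma$ batches.*

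### 4.1 Findings and an illustrative example

Here is an informal picture in $\mathcal L_+$. Suppose arm 1 has always lost $z$ and arm 2 has always lost $z+r/2$. If both arms are deterministic, then $\mathcal C=O(1)$. Arm 2 may therefore be pulled only about $\Lambda/r$ times.

The learner cannot commit to arm 1 either. After $n$ pulls, an unseen large loss could still raise its mean by $n^{-1/p}$. Its count must climb to $r^{-p}$ by factors of about $\Lambda$. If a large loss then appears and makes arm 2 look better, the same precaution applies to arm 2. Its count must climb from $1/r$ to $r^{-p}$, which takes a fraction $1-1/p=1/(1+\varepsilon)$ of the first climb.

An adaptive grid pays for the second climb once. A static grid must leave room for it at every scale $r$.

## 5 Upper bound analysis

### 5.1 Preliminary analysis

**Lemma 3.** *There is an event $E$ of probability at least $1-C/T$ on which the following hold for all arms and all $n\le T$.*

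1. *$I_i(n)\le\mu_i$ and $\kappa_{\nu_i}(I_i(n))\le C\log^3T/n$.*
2. *In Case A, $G_i(n)=n(\mu_i-I_i(n))$ is nondecreasing, and $1/2\le G_i(n)\le Cn^{1/\alpha}\log^2T$.*

Let $S_k$ be the value of $S$ after $k$ completed rounds.

**Lemma 4.** *On $E$, if each of the rounds $j+1,\dots,k$ ends with $S$ strictly below its cap, then*
$$k-j\le H\log_\gamma S_k-\log_\gamma S_j+C_1K.$$

*Proof.* An arm attaining the minimum in step 2 ends the round with $n_i=N_i$. Since this is below the cap, its $n_i$ has been multiplied by $2\gamma$. Call this arm the leader.

In Case B, the product $\prod_in_i$ lies in $[S,S^K]$ and grows by a factor of at least $\gamma$ per round. This proves the claim.

In Case A, we always have

$$n_i\le\frac{G_i(n_i)}{\mu_i-U}\le2n_i.\tag{5.1}$$

Indeed, either $I_i(n_i)=U$, or $I_i(n_i)<U<I_i(n_i+1)$. In the latter case,
$$\frac{G_i(n_i)}{2n_i}\le\frac{G_i(n_i+1)}{n_i+1}<\mu_i-U<\frac{G_i(n_i)}{n_i}.$$

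Define the potential

$$\Phi=\frac{\prod_lG_l(n_l)}{\mu_\star-U}=\frac{G_i(n_i)}{\mu_i-U}\cdot\frac{\mu_i-U}{\mu_\star-U}\cdot\prod_{l\ne i}G_l(n_l).$$

The factorization holds for every $i$, and its last two factors never decrease. Taking $i$ to be the leader, (5.1) shows that $\Phi$ grows by a factor of at least $\gamma$ per round.

Taking $i$ with $n_i=S$ gives $\Phi\ge2^{-K}S$. Taking $i$ optimal gives $\Phi\le2S^H(C\log^2T)^{K-1}$. The claim follows because $\gamma\ge\max\{2,\log T\}$. ∎

### 5.2 Proof of Theorem 1

On $E$ we have $I_i(n_i)\le U\le\mu_\star$. By Lemma 3, every suboptimal arm satisfies

$$n_i\le C\log^3T/\kappa_{\nu_i}(\mu_\star)\tag{5.2}$$

at all times. The complement of $E$ adds at most $C$ to $\mathbb EN_i(T)$. This is absorbed, because $\kappa_{\nu_i}(\mu_\star)\le C$ by Lemma 2.

*Adaptive policy.* Since $S\le T$, Lemma 4 allows at most $Hs_\gamma+C_1K$ completed rounds on $E$. Thus no padding occurs, and $N_i(T)\le2\gamma n_i$. Now apply (5.2).

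*Static policy.* On $E$, epoch $h$ starts with $S\ge\gamma^h$. This is true for $h=0$. If it is true for $h$ and the epoch ends with $S<\gamma^{h+1}$, then Lemma 4 gives $B_h\le(H-1)h+H+C_1K$, a contradiction.

Only epochs $h<s_\gamma$ are used. Summing $B_h$ over them gives the stated number of batches, and $B_h\le CK\log T$.

Suppose arm $i$ is last used as filler in epoch $h$. Then $n_i\ge\gamma^h$, while the total time through that epoch is at most $2KB_h\gamma^{h+1}$. Adding the recorded pulls gives $N_i(T)\le CK^2\gamma n_i\log T$, and (5.2) completes the proof. ∎

## 6 Lower Bounds

Let $\Lambda\ge1$. For a sufficiently small $c_0=c_0(\varepsilon,v)$, set

$$\delta=\frac{c_0}{K^5\log T},\qquad\Gamma=\frac\Lambda{\delta^4}.$$

Let $q=p$ for $\mathcal L_+$ and $q=2$ for $\mathcal L$. Put $\beta=1-1/q$, which equals $1/(1+\varepsilon)$ and $1/2$ respectively.

**Theorem 2.** *In either class, a $\Lambda$-competitive policy needs*
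$$M\ge(1+(K-1)\beta)s_\Gamma-CK^2.$$
*On a static grid it needs $M\ge\frac\beta2s_\Gamma^2-CKs_\Gamma$.*

For $K\ge3$, the proof uses instances with several optimal arms. The next result avoids ties and has an error term linear in $K$.

**Theorem 3.** *In $\mathcal L_+$, suppose $R_T\le\Lambda\mathcal C(\boldsymbol\nu)$ on every instance with a unique optimal arm. Then*
$$M\ge(K-1)\Big(\frac{s_\Gamma}{2+\varepsilon}-4\Big).$$
*On a static grid, $M\ge(K-1)\big(\frac{s_\Gamma^2}{2(2+\varepsilon)}-4s_\Gamma\big)$.*

In particular, at least $K$ batches are needed when $K,\Lambda\le T^{1/400}$ and $T$ is large.

**Theorem 4.** *In $\mathcal L$ with two arms, a $\Lambda$-competitive policy needs $M\ge\frac{2+2\varepsilon}{1+3\varepsilon}s_\Gamma-12$.*

**Corollary 1.** *The last three rows of Table 1 hold. For fixed $K$, in either class, a $\Lambda$-competitive policy on a static grid with $O(\log T)$ points has $\Lambda\ge\exp(\Omega(\sqrt{\log T}))$.*

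*Proof.* Take $\gamma=\lfloor\Lambda/(CK^2\log^4T)\rfloor$. In the regime of the table, $s_\gamma\sim s_\Gamma\sim s\to\infty$, so Theorems 1, 2 and 4 give the rows. If $M=O(\log T)$ on a static grid, Theorem 2 gives $s_\Gamma=O(\sqrt{\log T})$. ∎

## 7 Lower bound analysis

### 7.1 Tools

In this section $N_i$ counts all pulls of arm $i$ so far. A *rule* is a statement of the following form: every batch that starts with $N_l\le\bar n_l$ for all $l$ in a set $B$ ends with $N_j\le y$.

**Lemma 5.** *Suppose $\boldsymbol\nu'$ differs from $\boldsymbol\nu$ only on the arms in $B$, arm $j$ has gap $\Delta_j'>0$ in $\boldsymbol\nu'$, and the policy has regret at most $\Lambda\mathcal C(\boldsymbol\nu')$ there. If*

$$\sum_{l\in B}\bar n_l\,\mathrm{hel}^2(\nu_l,\nu_l')\le C\delta^2\qquad\text{and}\qquad\frac{\mathcal C(\boldsymbol\nu')}{\Delta'_j}\le\frac{Cy}{\delta^3\Gamma},\tag{7.1}$$

*then the rule fails under $\boldsymbol\nu$ with probability at most $C'\delta$.*

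*Proof.* Draw each arm's samples in advance. The batches covered by the rule form an initial segment of the run. Their allocations depend only on the policy's randomness, the first $\bar n_l$ samples of each $l\in B$, and the samples of the other arms. Hence the failure probabilities under $\boldsymbol\nu$ and $\boldsymbol\nu'$ differ by at most $\sqrt C\delta$. Under $\boldsymbol\nu'$, Markov's inequality gives
$$\mathbb P(N_j(T)>y)\le\Lambda\mathcal C(\boldsymbol\nu')/(y\Delta'_j)\le C\delta.\qquad∎$$

Each construction below has at most $CK^2\log T$ rules. For small $c_0$, all of them therefore hold together with positive probability under $\boldsymbol\nu$.

**Lemma 6.** *Suppose $\nu\in\mathcal L$ has variance $V<\infty$ and centered $\alpha$-th moment $v-\tau$. For $0<\Delta\le1$,*
$$1/\kappa_\nu(\mu(\nu)-\Delta)\le C\big((1+V)\Delta^{-2}+\tau^{1/\varepsilon}\Delta^{-p}\big).$$

Call a pair $(a,V)$ with $0<a\le1/4$ *admissible* for $\mathcal L_+$ if $a\le V\le a^{2-p}$, and for $\mathcal L$ if $V=1$. The pair $(a,a^{2-q})$ is admissible in both classes.

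**Lemma 7.** *For admissible $(a,V)$, $z\in[5/4,3/2]$ and $0\le y\le a$, the class contains a law $P_{a,V}(z,y)$ with mean $z+y$. With $\nu=P_{a,V}(z,a)$, these laws satisfy the following.*

- *(a) The law $P(z):=P_{a,V}(z,0)$ does not depend on $(a,V)$.*
- *(b) $\mathrm{hel}^2(\nu,P_{a,V}(z,y))\le C(a-y)^2/V$.*
- *(c) $\kappa_\nu(z+a-\Delta)\ge c\Delta^2/V$ for $a^\alpha/2\le\Delta\le a$. In $\mathcal L_+$ this holds for all $0<\Delta\le a$.*
- *(d) $\kappa_\nu(z-\Delta)\ge c\Delta$ for $0<\Delta\le1/4$.*

### 7.2 Proof of Theorem 2

Fix an integer $h$ with $C_0K\le h<s_\Gamma$, where $C_0=4q/\varepsilon$. Put

$$b=\Gamma^h,\quad r=\tfrac12(\delta^2/b)^{1/q},\quad V=r^{2-q},\quad a_1=r,\quad a_i=\tfrac r2\Gamma^{2-i}\ \ (i\ge2).$$

Then $V/r^2=2^qb/\delta^2$, and the lower bound on $h$ gives $a_K\ge r^\alpha/2$. Let $z_i=3/2-a_i$. The reference instance is $\nu_i=P_{a_i,V}(z_i,a_i)$, in which every mean equals $3/2$.

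Set $y_1=\Gamma b/K$ and $y_i=\Gamma^{2i-3}b/K$ for $i\ge2$. We verify (7.1) for three families of rules.

**(R1)** *For each $i$ and $0\le k\le h$, a batch starting with $N_i\le\Gamma^k$ ends with $N_i\le\Gamma^{k+1}/K$.*

Let $d=(\delta^2/\Gamma^k)^{1/q}\in[2r,1/4]$, and replace arm $i$ by $P_{d,d^{2-q}}(z_i,d)$. Comparing both laws with $P(z_i)$ through (b) gives $\mathrm{hel}^2\le Cd^q$. Only arm $i$ is now suboptimal, and its gap lies in $[d/2,d]$. By (c), $\mathcal C(\boldsymbol\nu')/\Delta_i'\le Cd^{-q}=C\Gamma^k/\delta^2$.

**(R2)** *For $j\ne i$, a batch starting with $N_i\le b$ ends with $N_j\le y_i$.*

Replace arm $i$ by $P(z_i)$, so that $b\,\mathrm{hel}^2\le Cbr^2/V\le C\delta^2$. All other arms now have gap $a_i$. Apply (c) to the arms $l<i$. Apply (d) to the arms $l>i$, for which $z_l-z_i\ge a_i/2$. This gives
$$\mathcal C(\boldsymbol\nu')/\Delta_j'\le CKV/a_i^2\le CK^2y_i/(\delta^2\Gamma).$$

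**(R3)** *For $i<K$, a batch starting with $N_i\le b$ and with $N_l\le y_i$ for all $l<i$ ends with $N_{i+1}\le\Gamma/a_{i+1}$.*

Replace each arm $l\le i$ by $P_{a_l,V}(z_l,a_l-2a_{i+1})$. By (b), the first sum in (7.1) is at most $C(b+(i-1)y_i)a_{i+1}^2/V\le C\delta^2$. The first $i$ arms are now optimal. Every later arm has gap $2a_{i+1}$, and its $z_l$ exceeds the optimal mean by at least $a_{i+1}$. By (d), $\mathcal C(\boldsymbol\nu')/\Delta'_{i+1}\le CK/a_{i+1}$.

**Counting batches.** Fix a run on which all the rules hold. Let $m_i$ be the first batch that ends with $N_i>b$. By (R1) and (R2), a batch starting with $N_i\le b$ ends by time $Ky_i$. So if $Ky_i<T$, then $m_i$ exists and that batch ends in $(b,Ky_i]$.

By (R1), $m_1>h$. By (R2), batch $m_i$ meets the conditions of (R3). It therefore ends with
$$N_{i+1}\le2\Gamma^i/r\le\Gamma^{g_i},\qquad g_i=i+1+\lceil h/q\rceil\le h.$$
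By (R1), we still have $N_{i+1}\le b$ after $h-g_i$ further batches. Hence

$$m_{i+1}-m_i\ge\beta h-i-1.\tag{7.2}$$

*Adaptive grid.* Take $h=\lceil s_\Gamma\rceil-2K$. If $h<C_0K$, the claim is trivial for large $C$. Otherwise $Ky_K<T$, and (7.2) gives $M\ge m_K\ge(1+(K-1)\beta)h-K^2$.

*Static grid.* We have $Ky_1=Ky_2=\Gamma^{h+1}$. For every integer $h\in[C_0K,s_\Gamma-1)$, batches $m_1,\dots,m_2$ thus supply at least $\beta h-1$ grid points in $(\Gamma^h,\Gamma^{h+1}]$. These intervals are disjoint, and the grid is the same for every $h$. Summing over $h$ proves the claim. ∎

### 7.3 Proof of Theorem 3

We show that for each integer $0\le h<s_\Gamma-1$, some run has at least $(K-1)(\frac h{2+\varepsilon}-3)$ grid points in $(\Gamma^h,\Gamma^{h+1}]$. Taking $h=\lceil s_\Gamma\rceil-2$ gives the first claim, and summing over $h$ gives the second. Both claims are trivial if $s_\Gamma\le2$.

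Let $g=3+\lceil\alpha h/(1+\alpha)\rceil$. We may assume $g\le h$, since otherwise the asserted count is negative. Put

$$b=\Gamma^h,\quad w=\delta^2/b,\quad a=w^{\alpha/(1+\alpha)},\quad L=a/w=a^{-1/\alpha},\quad z_i=\tfrac54+\tfrac{ia}K.$$

The reference instance is $\nu_i=P_{a,aL}(z_i,a)$. The parameters are admissible because $a\le aL\le1$.

For $g\le k\le h$ let $d_k=(\delta^2/\Gamma^k)^{1/p}$. For small $c_0$ we have $d_k\in[4a,1/4]$, because $1/p<\alpha/(1+\alpha)$. Also $\Gamma^g\ge\Gamma^2/a$, so $\Gamma^kd_k\ge\delta\Gamma L$. It follows that

$$K^3L/d_k\le\Gamma^{k-1}/\delta^2.\tag{7.3}$$

Every alternative below has a unique optimal arm, and its unchanged suboptimal arms have gaps in $[a/K,2a]$. By (c) with $\Delta=a/K$, these arms together contribute at most $CK^3L$ to $\mathcal C(\boldsymbol\nu')$. In each case the Hellinger condition follows from (b), by comparison with $P(z_l)$ for each changed arm $l$.

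- **(R1) holds for $g\le k\le h$.** Replace arm $i$ by $P_{d_k,d_k^{2-p}}(z_i,d_k)$. Its gap lies in $[d_k/2,d_k]$. By (c) and (7.3), $\mathcal C(\boldsymbol\nu')/\Delta'_i\le C\Gamma^k/\delta^2$.
- **(R2) holds with every $y_i=\Gamma b/K$.** Replace arm $i$ by $P(z_i)$. Then $\mathcal C(\boldsymbol\nu')/\Delta'_j\le CK^4L/a=CK^4b/\delta^2$.
- **A batch starting with $N_i\le b$ and $N_{i+1}\le\Gamma^g$ ends with $N_{i+1}\le\Gamma^g$.** Replace arm $i$ by $P(z_i)$ and arm $i+1$ by $P_{d_g,d_g^{2-p}}(z_{i+1},d_g)$. Arm $i+1$ has gap at least $d_g$. By (d) and (7.3),
$$\mathcal C(\boldsymbol\nu')/\Delta'_{i+1}\le CK/a+CK^3L/d_g\le C\Gamma^{g-1}/\delta^2.$$

On a run satisfying all these rules, every batch $m_i$ exists and ends in $(b,\Gamma b]$. The third rule keeps $N_{i+1}\le\Gamma^g$ through the end of batch $m_i$. By (R1), $m_{i+1}-m_i\ge h-g+1\ge\frac h{2+\varepsilon}-3$. ∎

### 7.4 Proof of Theorem 4

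Let $h$ be the largest integer with $h(1+2/p)+4<s_\Gamma$. Then $2h\ge\frac{2p}{p+2}s_\Gamma-10$, and $\frac{2p}{p+2}=\frac{2+2\varepsilon}{1+3\varepsilon}$. It suffices to prove $M>2h$ when $h\ge2$. Put

$$w=\delta^2\Gamma^{-h},\quad r=w^{1/p},\quad\tau=r^{1-\varepsilon},\quad g=\lceil\log_\Gamma r^{-2}\rceil\in[2h/p,\,2h/p+2].$$

In the reference instance, arm 1 equals $3/2\pm(v/w)^{1/\alpha}$ with probability $w/2$ each, and equals $3/2$ otherwise. Arm 2 is uniform on the two points $3/2\pm(v(1-\tau))^{1/\alpha}$.

For $0<\eta\le t\le1$, let $\Delta=c_1t^{1/\alpha}\eta^{1/p}\le c_1t$, where $c_1$ is a small constant. Let $R^\pm(t,\eta)$ put mass $\eta$ at $3/2\pm\Delta/\eta$. It splits the remaining mass equally between the two points at distance $(v(1-t))^{1/\alpha}$ from $3/2$. Its mean is $3/2\pm\Delta$.

The $\alpha$-th moment of this law about $3/2$ is $(1-\eta)(1-t)v+c_1^\alpha t$. Recentering changes it by at most $C\Delta$. For small $c_1$ the law therefore lies in $\mathcal L$, with centered moment at least $v-Ct$ and variance at most $C+\Delta^2/\eta$. Lemma 6 gives

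$$1/\kappa_{R^+(t,\eta)}(3/2)\le C(\Delta^{-2}+1/\eta).\tag{7.4}$$

We apply Lemma 5 four times. In each case, the changed arm is within squared Hellinger distance $4\eta$ of its reference law.

- **(R1) holds for arm 1 and $0\le k\le h$.** Replace it by $R^+(1,\eta)$ with $\eta=\delta^2\Gamma^{-k}\ge w$. Then $\Delta^2\ge c\eta$, and (7.4) applies.
- **(R1) holds for arm 2 and $g\le k\le s_\Gamma$.** Replace it by $R^+(\tau,\eta)$ with $\eta=\delta^2\Gamma^{-k}\le r^2$. Then $\Delta^2/\eta=c_1^2(r^2/\eta)^{(1-\varepsilon)/\alpha}\ge c$, and (7.4) applies.
- **A batch starting with $N_1\le\Gamma^h$ ends with $N_2\le\Gamma^{g+1}$.** Replace arm 1 by $R^-(1,w)$. The gap is $c_1r$, and Lemma 6 gives $\mathcal C(\boldsymbol\nu')/\Delta_2'\le Cr^{-2}$.
- **A batch starting with $N_2\le\Gamma^{h+g-1}$ ends with $N_1\le\Gamma^{h+g+1}$.** Replace arm 2 by $R^-(\tau,wr^2)$. The gap is $c_1r^2$. Arm 1 has centered moment $v$ and variance $v^{2/\alpha}r^2/w\ge1$. Lemma 6 gives $\mathcal C(\boldsymbol\nu')/\Delta_1'\le C/(wr^2)$.

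Fix a run satisfying these rules. Its first $h+1$ batches start with $N_1\le\Gamma^h$, so they leave $N_2\le\Gamma^{g+1}$. After $h-2$ more batches, $N_2\le\Gamma^{h+g-1}$. Each of the first $2h$ batches therefore ends by time $2\Gamma^{h+g+1}<T$. ∎

## 8 Conclusion

The tail-independent batch count of [1] is a property of the gap benchmark. Against the Lai–Robbins constant, the count depends on the tails, grows linearly with the number of arms, and is squared on a static grid. Two constants remain undetermined. In $\mathcal L$ with $\varepsilon<1$, the bounds of Table 1 agree only within a factor of two. For static grids in $\mathcal L_+$ with $K\ge3$, we obtain the order $Ks^2$ but not the leading constant.

## Appendix: Proof of Lemmas

### A.1 Proof of Lemma 1

Both laws have centered moment at most $4v$. Let $f,g$ be their densities, $\mu=\mu(\nu)$ and $\xi=|\mu-\mu(Q)|$. Since $p\ge2$,
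$$|f-g|\le(\sqrt f+\sqrt g)^{2/\alpha}|\sqrt f-\sqrt g|^{2/p}.$$
Hölder's inequality gives $\xi\le\int|x-\mu||f-g|\le C(1+\xi)\,\mathrm{hel}^{2/p}$. Now use $\mathrm{hel}^2\le\mathrm{KL}$. ∎

### A.2 Proof of Lemma 2

We have $e_{u,\theta}(x)\le C(1+|x|^\alpha)$. Hence the objective is upper semicontinuous in $\theta$, a maximizer exists, and $\mathbb Ee^*\le C$. Also $0\le D_\nu(u)\le C$, so $e^*>0$ almost surely.

For any $\theta$ and $t\in(0,1)$, optimality gives $t^{-1}\mathbb E\log(1+t(e_{u,\theta}/e^*-1))\le0$. Letting $t\downarrow0$, monotone convergence yields

$$\mathbb E[e_{u,\theta}/e^*]\le1.\tag{A.1}$$

Taking $\theta=0$ gives $\mathbb E[1/e^*]\le1$. Any probability measure $Q\ge\nu/e^*$ has $\mathrm{KL}(\nu\|Q)\le D_\nu(u)$, so it remains to place the missing mass.

For $\mathcal L_+$, place it at $0$. Then (A.1) with $\theta=1$ gives $\mu(Q)\le u$. Since $1/e^*$ is nonincreasing, Chebyshev's association inequality gives $\mathbb E_QZ^\alpha\le\mathbb EZ^\alpha\,\mathbb E[1/e^*]\le v$.

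For $\mathcal L$, let $\Psi(y)=(1,y,|y|^\alpha-v)$ and
$$\mathcal K=\{t\Psi(y)+(0,0,b):t,b\ge0,\ y\in\mathbb R\}.$$
This is a convex cone, and it is closed because $\alpha>1$. Evaluating at $y=0,\pm v^{1/\alpha}$ shows that every nonzero vector of its dual cone has a positive first coordinate. The dual cone thus consists of the nonnegative multiples of $(1,\theta)$ with $\theta\in\Theta$.

By (A.1) with $\theta=(0,1/(2v))$, the vector $\Psi(Z-u)/e^*$ is integrable. By (A.1) and the bipolar theorem,
$$(1,0,0)-\mathbb E[\Psi(Z-u)/e^*]=t\Psi(y)+(0,0,b)$$
for some $y$ and $t,b\ge0$. Then $Q=\nu/e^*+t\delta_{u+y}$ has mass $1$, mean $u$ and centered moment at most $v$. ∎

### A.3 Proof of Lemma 3

Fix an arm with law $\nu$ and mean $\mu$. The union bounds below run over at most $T^2$ pairs of an arm and a sample size.

*Validity.* Let $\hat\theta$ attain $W_n(\mu)$, and put $t=1/(n+1)$. The set $(1-t)\hat\theta+t\Theta$ occupies at least a fraction $t^2$ of $\Theta$. On this set the product defining $W_n(\mu)$ is at least $W_n(\mu)/3$. The average of that product over $\Theta$ has expectation at most $1$, so $\mathbb EW_n(\mu)\le3(n+1)^2$. By Markov's inequality, with probability $1-C/T$ we have $W_n(\mu)\le T^5$ for all arms and all $n\le T$. In particular $\ell(n)\le\mu$.

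*Accuracy.* Let $\varphi(y)=\frac{(y-1)^2}{y(y+1)}$. For $y>0$,

$$\frac{y-1}{y+1}=\frac{1-1/y+\varphi(y)}2,\qquad \log y\le1-\frac1y+6\varphi(y)\log T+\frac yT.$$

For $y\le2$ the inequality follows from $\log y\le y-1$. For $y>2$ it follows from $\varphi(y)\ge1/6$. Since $\mathbb E[1-1/e^*]\ge0$, we obtain

$$1-\mathbb E\frac2{1+e^*}\ge\frac{D_\nu(u)-C/T}{12\log T}.$$

Let $A=C_2\log^2T$ with $C_2$ large. If $nD_\nu(u)\ge A$, Markov's inequality applied to the reciprocal product gives

$$\mathbb P\Big(\prod_{j\le n}\frac{1+e^*(Z_j)}2\le T^6\Big)\le T^{-7}.$$

Apply this to every point of a $c_2T^{-4}$-net of $\{u\in J:nD_\nu(u)\ge A\}$, chosen inside that set and of size at most $CT^4$. With probability $1-C/T$, all these products exceed $T^6$ and all samples satisfy $|Z_j|\le T^3$.

Now $(1+e^*)/2=e_{u,\theta^*/2}\ge1/2$, and $|e_{u,\theta}(x)-e_{u',\theta}(x)|\le C|u-u'|(1+|x|)$. For small $c_2$, moving $u$ by the mesh of the net therefore at most halves the product. So $W_n(u)>T^5$ whenever $nD_\nu(u)\ge A$. Together with validity, this gives
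$$D_\nu(\ell(k))\le2A/(k+1)\qquad(0\le k\le T).$$
Lemma 2 and the monotonicity of $\kappa_\nu$ now prove part 1 in Case B.

*Averaging.* In Case A, let $Q_k$ be the law from Lemma 2 at $u=\ell(k)$, and let $\bar Q=\frac1n\sum_{k<n}Q_k$. Then $\mu(\bar Q)\le I(n)$. By convexity, $\mathrm{KL}(\nu\|\bar Q)\le C\log^3T/n$. For $\mathcal L_+$, the law $\bar Q$ belongs to the class.

For $\mathcal L$ with $\varepsilon=1$, Lemma 1 gives
$$\operatorname{Var}\bar Q\le v+\frac1n\sum_{k<n}(\ell(k)-\mu)^2\le v+C\log^3T/n.$$
If this variance exceeds $v$, mix $\bar Q$ with the point mass at its mean, giving $\bar Q$ the weight $v/\operatorname{Var}\bar Q$. The mixture is in the class, and the divergence grows by at most $C\log^3T/n$. This proves part 1.

Finally, $G(n)=\sum_{k<n}(\mu-\bar\ell(k))$ is a sum of nonnegative terms, the first of which is at least $1/2$. Its upper bound follows from part 1 and Lemma 1. ∎

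### A.4 Proof of Lemma 6

Let $Q\in\mathcal L$ have mean $u=\mu(\nu)-\xi$ with $\xi\ge\Delta$. By Lemma 1 we may assume $\xi\le1$. For a large constant $C'$, put

$$L=C'\Big(\frac{1+V}\Delta+\Big(\frac\tau\Delta\Big)^{1/\varepsilon}\Big),\qquad t=\frac{Z-u}L,\qquad f=t+|t|^\alpha-\frac v{L^\alpha}.$$

Then $f\ge-1/2$ and $\mathbb E_Qf\le0$. We claim that $\log(1+f)\ge f-C(t^2+L^{-2})$. For $|t|\le1$ this follows from $\log(1+f)\ge f-f^2$. For $|t|>1$ it follows from $f\le2t^2$ and $\log(1+f)\ge-1$.

Minkowski's inequality gives $\mathbb E_\nu|Z-u|^\alpha\ge v-\tau-C\xi$. By (2.1),

$$\mathrm{KL}(\nu\|Q)\ge\frac\xi L-\frac{\tau+C\xi}{L^\alpha}-\frac{C(1+V)}{L^2}\ge\frac\Delta{2L}.\qquad∎$$

### A.5 Proof of Lemma 7

*The class $\mathcal L_+$.* Let $L=V/a\ge1$. Let $P_{a,V}(z,y)$ put mass $y/L$ at $z+L$ and the rest at $z$. Admissibility gives $yL^\varepsilon\le1$, so $\mathbb EZ^\alpha\le(z+1)^\alpha\le8$. Part (a) is clear. Part (b) follows from $\mathrm{hel}^2\le\chi^2$ and $a/L\le1/4$.

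For (c), put $u=z+a-\Delta$ and $\lambda=\Delta/(4V)\le1/4$. Apply (2.1) to $e=1+\lambda(Z-u)\ge1/2$. Since $\mathbb E_\nu(Z-u)^2\le2V$, we get $\kappa_\nu(u)\ge\lambda\Delta-2\lambda^2V=\Delta^2/(8V)$. For (d), apply (2.1) to $e=Z/(z-\Delta)$.

*The class $\mathcal L$.* The centered moment of a Bernoulli$(\pi)$ variable is $F(\pi)=\pi(1-\pi)^\alpha+(1-\pi)\pi^\alpha$. On $[0,1/4]$,
$$F'(\pi)=(1-\pi)^\varepsilon(1-\pi-\alpha\pi)+\pi^\varepsilon(\alpha-\alpha\pi-\pi)\in[3/16,\,3].$$

Define $\zeta\ge4$ by $\zeta^\alpha F(1/8)=v$. Let $P_{a,1}(z,y)$ put mass $1/8-y/\zeta\in[1/16,1/8]$ at $z-7\zeta/8$ and the rest at $z+\zeta/8$. Its mean is $z+y$, and its centered moment lies in $[v-Cy,v]$. Parts (a) and (b) follow as before. Part (c) follows from Lemma 6, because $\Delta\ge a^\alpha/2$ implies $a\le2\Delta^{1-\varepsilon}$.

For (d), let $Q\in\mathcal L$ have mean $u\le z-\Delta$. By Lemma 1 we may assume $u\ge z-1/4$. Let $\lambda(x)$ be the affine function that agrees with $|x-u|^\alpha$ at the two atoms, and put $\psi(x)=\lambda(x)-|x-u|^\alpha$. Then $\psi\le C$, and $\psi$ vanishes at the atoms. Moreover,
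$$\mathbb E_Q\psi\ge\lambda(u)-v=\zeta^\alpha\Big(F\big(\tfrac18+\tfrac{z-u}\zeta\big)-F\big(\tfrac18\big)\Big)\ge c\Delta.$$
So $Q$ puts mass at least $c\Delta$ outside the support of $\nu$. Hence $\mathrm{KL}(\nu\|Q)\ge-\log(1-c\Delta)\ge c\Delta$. ∎
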